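\documentclass{article}
\usepackage{geometry}
\usepackage{amsfonts, amsmath, amsthm, amssymb}

\newcommand{\intd}{\, \textnormal{d}}
\newcommand{\ud}{\textnormal{d}}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\Ebb}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathbb D}
\newcommand{\Hbb}{\mathbb H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\sD}{\mathsf D}
\newcommand{\qh}{\mathsf d}
\newcommand{\bd}{\partial\Omega}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\im}{Im}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Collision times of Bessel processes with rough boundaries and the multifractal spectrum of harmonic measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

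\begin{document}
\maketitle

\begin{abstract}
A multivariate Bessel process with constant multiplicity $k$ is a Brownian motion with drift $k\nabla\log h$, where $h$ is a positive harmonic function vanishing on the walls of a Weyl chamber. Hufnagel and Andraus showed that for $0<k<1/2$ its collision times with the walls have Hausdorff dimension $1/2-k$, whatever the root system. We replace the chamber by an arbitrary bounded domain in $\R^N$, $N\geq2$, and take $h$ comparable to the Green function near the boundary. Collisions still occur exactly when $k<1/2$, but their dimension now depends on the domain. For $0<k<1/2$ and every non-tangentially accessible domain, we prove that it equals $(1/2-k)(\sD_{2k}-N+2)$, where $\sD_{2k}$ is the Hausdorff-type R\'enyi dimension of order $2k$ of harmonic measure. Among simply connected planar domains, $1/2-k$ is the smallest possible value, and we identify the supremum in terms of the universal integral means spectrum. We also compute the value for the domain cut out by an $\mathrm{SLE}_\kappa$ curve with $\kappa\leq4$. For $N\geq3$, we construct a topological ball in which the dimension is zero for every $k>0$.
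\end{abstract}

\section{Introduction and main results}\label{sc:intro}

Multivariate Bessel processes, also called radial Dunkl processes \cite{RoslerVoit}, describe a Brownian particle in a Weyl chamber $W\subset\R^N$ whose walls repel it. When the multiplicity is a constant $k>0$, the process solves the stochastic differential equation (SDE)
\begin{equation}\label{eq:SDE}
\ud X(t)=\ud\mathbf B(t)+k\,\frac{\nabla h(X(t))}{h(X(t))}\intd t,
\end{equation}
where $\mathbf B$ is a Brownian motion and $h(x)=\prod_{\alpha\in R_+}\langle\alpha,x\rangle$ is the alternating polynomial of the root system. The half-line gives the classical Bessel process of index $k-1/2$, and type $A$ gives the Dyson model. The particle reaches the walls if and only if $k<1/2$ \cite{Demni}.

The frequency of these collisions is measured by the Hausdorff dimension of the set of times $X^{-1}(\partial W)$. Hufnagel and Andraus found that it equals $1/2-k$, first for the Dyson model \cite{HA1} and then for all reduced root systems \cite{HA2}, where they also treat non-constant multiplicities. Andraus, Hufnagel and Ma{\l}ecki \cite{AHM} obtained bounds for systems with variable coefficients, and \cite{Survey} is a recent survey. The walls are flat in all of these works. A point stressed in \cite{HA2} is that the value $1/2-k$ depends neither on $N$ nor on the root system, which raises the question of what it does depend on.

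The proof in \cite{HA2} suggests a setting for this question. Its key identity says that $h$ is harmonic. For any positive harmonic $h$, It\^o's formula turns \eqref{eq:SDE} into a classical Bessel equation for $h(X)$, run with the clock $\int_0^t|\nabla h(X(s))|^2\intd s$. Every bounded domain $\Omega$ has a positive function that is harmonic near the boundary and vanishes on it, namely its Green function, so every such domain carries a Bessel process of multiplicity $k$. We define this process in Section~\ref{sc:setting}. Throughout, it starts from its stationary law, so that almost sure statements hold for Lebesgue-almost every starting point. Near a flat wall the clock is bi-Lipschitz and preserves dimension. Near a rough wall $|\nabla h|$ fluctuates on all scales, and the process may prefer to collide at exceptional boundary points.

Our first result gives the exact size of this effect in non-tangentially accessible (NTA) domains, a class that contains Lipschitz domains, quasiballs and the von Koch snowflake. Let $\omega$ be the harmonic measure of $\Omega$. For $0<q<1$, its R\'enyi dimension of Hausdorff type is
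\begin{equation}\label{eq:Renyi}
\sD_q(\omega):=\inf\Big\{d\geq0:\ \inf\sum_i\omega\big(B(z_i,r_i)\big)^q\,r_i^{(1-q)d}=0\Big\},
\end{equation}
where the inner infimum runs over finite covers of $\bd$ by open balls with $z_i\in\bd$ and $r_i\leq1$. Up to the factor $1-q$, this is Olsen's multifractal dimension function \cite{Olsen}.

\begin{theorem}\label{th:main}
Let $\Omega\subset\R^N$, $N\geq2$, be a bounded NTA domain and let $0<k<1/2$. Then
\[\dim\big(X^{-1}(\bd)\big)=\Big(\frac12-k\Big)\big(\sD_{2k}(\omega)-N+2\big)\]
almost surely. If in addition $\bd$ has finite $(N-1)$-dimensional Hausdorff measure, this number is $1/2-k$.
\end{theorem}

No self-similarity is assumed. In the plane we can also drop all regularity assumptions and find the optimal bounds. For a bounded conformal map $f$ of the unit disc $\D$, the integral means spectrum and its universal version are
\[\beta_f(p):=\limsup_{r\uparrow1}\frac{\log\int_0^{2\pi}|f'(re^{i\theta})|^p\intd\theta}{-\log(1-r)},\qquad \beta_*(p):=\sup_f\beta_f(p).\]
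Both are finite and convex, vanish at $0$, and are at most $1$ at $p=2$. Hence, for $0<k<1/2$, the equation
\begin{equation}\label{eq:root}
\beta(p)=p+2k-1
\end{equation}
has exactly one solution in $(0,2)$, which we call $p_f(k)$ for $\beta=\beta_f$ and $p_*(k)$ for $\beta=\beta_*$.

\begin{theorem}\label{th:plane}
Let $\Omega=f(\D)$ be a bounded simply connected planar domain and let $0<k<1/2$. Then
\[\frac12-k\leq\dim\big(X^{-1}(\bd)\big)\leq\frac{p_f(k)}2\leq\frac{p_*(k)}2\]
almost surely. The two outer bounds are optimal: the disc attains the lower one, and $p_*(k)/2$ is the supremum of the dimension over Jordan domains. Moreover, if $\mathcal N_n$ counts the intervals $((j-1)/n,j/n]$, $1\leq j\leq n$, that contain a collision, then
\begin{equation}\label{eq:frequency}
\limsup_{n\to\infty}\frac{\log\Ebb[\mathcal N_n]}{\log n}=\frac{p_f(k)}2.
\end{equation}
\end{theorem}

The planar lower bound has no counterpart in space.

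\begin{theorem}\label{th:space}
For every $N\geq3$ there is a domain $\Omega$, the image of the unit ball under a homeomorphism of $\R^N$, with the following property. For every $0<k<1/2$, the set $X^{-1}(\bd)$ is almost surely unbounded and of Hausdorff dimension zero.
\end{theorem}

These results separate the two pieces of information in the formula $\max\{0,1/2-k\}$. The threshold $k=1/2$ is the same in every bounded domain (Theorem~\ref{th:threshold}). The value $1/2-k$ reflects the identity $\sD_{2k}(\omega)=N-1$, which explains why $N$ drops out and shows that reflection symmetry plays no role. Since $\beta_*(p)$ is comparable to $p^2$ on $[0,2]$ \cite{Makarov99,Pommerenke}, the gap between the outer bounds of Theorem~\ref{th:plane} is of exact order $(1/2-k)^2$. Thus the Weyl chamber formula is correct to first order at the transition in all bounded simply connected planar domains. Finding the largest collision dimension in this class amounts to computing $\beta_*$ on $(0,2)$, a classical problem of geometric function theory \cite{CarlesonJones,Makarov99}. An explicit example is one side of a chordal $\mathrm{SLE}_\kappa$ curve in $\D$ with $0<\kappa\leq4$, for which Theorem~\ref{th:SLE} gives
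\begin{equation}\label{eq:SLE}
\dim\big(X^{-1}(\bd)\big)=\frac14\Big(1-2k+c_\kappa-\sqrt{c_\kappa^2-2c_\kappa(1-2k)}\Big),\qquad c_\kappa:=\frac{(4+\kappa)^2}{8\kappa}.
\end{equation}

The closest earlier result for rough boundaries is due to Benjamini, Chen and Rohde \cite{BCR}. It concerns reflecting Brownian motion, the case $k=0$, and gives the dimension $1-(N-\dim\bd)/2$ in a class of domains containing the uniform ones. Harmonic measure does not enter that formula, which is the limit of Theorem~\ref{th:main} as $k\downarrow0$ (Remark~\ref{rm:BCR}).

Our proofs do not follow the random clock. Upper bounds come from covering the boundary and estimating capacities. Lower bounds come from a trace inequality, which we prove by carrying a boundary measure into the domain along chains of balls. The link between capacities and dimensions of time sets goes back to Hawkes \cite{Hawkes}, and chaining is a standard tool for Sobolev spaces. Together they need no heat kernel estimates, so they apply in arbitrary domains. In the plane, the lower bound $1/2-k$ uses Makarov's law of the iterated logarithm \cite{Makarov85}, and the optimality of the upper bound adapts the fractal approximation of \cite{CarlesonJones,Makarov99,BeliaevSmirnov}. Theorem~\ref{th:space} iterates the electrostatic screening effect of Rauch and Taylor \cite{RauchTaylor}. It parallels Wolff's discovery \cite{Wolff} that Makarov's theorem fails in $\R^3$.

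Section~\ref{sc:setting} defines the process and lists the facts we quote. Section~\ref{sc:general} establishes the threshold and the two dimension criteria in general domains. Theorems~\ref{th:main}, \ref{th:plane} and \ref{th:space} are then proved in Sections~\ref{sc:NTA}, \ref{sc:plane} and \ref{sc:space}.

\section{Setting, definitions, and known facts}\label{sc:setting}

Throughout, $\Omega\subset\R^N$ is a bounded domain, $N\geq2$, $\delta(x):=\dist(x,\bd)$, and
\[q:=2k>0.\]
The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $ca\leq b\leq Ca$.

\subsection{Bessel process in a domain}

Fix $x_0\in\Omega$ and a smooth probability density $\varphi$ that is radial about $x_0$ and supported in $B(x_0,\delta(x_0)/2)$. Let $g=g_\Omega\in W_0^{1,2}(\Omega)$ solve $-\Delta g=\varphi$, and extend it by zero. In $\Omega$ this function is smooth, positive and bounded, and outside $B(x_0,\delta(x_0)/2)$ it is the Green function with pole $x_0$. We write $\omega$ for the harmonic measure seen from $x_0$.

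Let $h$ be any smooth function on $\Omega$ with $h\asymp g$. By Harnack's inequality this condition does not depend on $x_0$ or $\varphi$, and all of our results hold for every such $h$. Let $\mu$ be the probability measure on $\Omega$ with density proportional to $h^q$, let $\|\cdot\|$ be the norm of $L^2(\mu)$, and put
\[\cE(u):=\frac12\int_\Omega|\nabla u|^2\intd\mu,\qquad \cE_\lambda(u):=\cE(u)+\lambda\|u\|^2,\qquad u\in C^\infty(\R^N).\]
This form is closable because $h$ is locally bounded below in $\Omega$. Its closure $(\cE,\cF)$ is a regular, strongly local Dirichlet form on $L^2(\overline\Omega,\mu)$, and $\cF$ contains all Lipschitz functions. The \emph{Bessel process of multiplicity $k$ in $\Omega$} is the associated conservative diffusion $X$ on $\overline\Omega$ \cite[Chapter 7]{FOT}. Inside $\Omega$ it solves \eqref{eq:SDE}. We write $\Pbb$ for its law with $X(0)\sim\mu$, and $T_K:=\inf\{t>0:X(t)\in K\}$.

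\begin{remark}
Let $W$ be an open Weyl chamber and $\Omega=W\cap B(0,2R)$. By the boundary Harnack principle, $h$ can be chosen equal to the alternating polynomial on $W\cap B(0,R)$. Inside $B(0,R)$, the process $X$ then moves as the multivariate Bessel process with constant multiplicity $k$.
\end{remark}

We always take quasi-continuous versions of elements of $\cF$, and ``q.e.'' means outside a set of zero capacity. The following facts are from \cite[Sections 2.1--2.3, 4.2 and 5.1]{FOT}.
\begin{itemize}
\item \textit{Polar sets:} A closed set $K$ has zero capacity if and only if $\Pbb(T_K<\infty)=0$. The functions in $\cF$ that vanish q.e.\ on $\bd$ form the $\cE_1$-closure $\cF_0$ of $C_c^\infty(\Omega)$. Since $h$ is bounded, $W_0^{1,2}(\Omega)\subset\cF_0$.
\item \textit{Equilibrium potentials:} For closed $K$ and $\lambda>0$, the function $H(x)=\Ebb_x[e^{-\lambda T_K}]$ belongs to $\cF$, equals $1$ q.e.\ on $K$, and minimizes $\cE_\lambda(u)$ among $u\in\cF$ with $u\geq1$ q.e.\ on $K$.
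\item \textit{Additive functionals:} Let $\nu$ be a probability measure on $\overline\Omega$ with $(\int|u|\intd\nu)^2\leq C\cE_1(u)$ for smooth $u$. Then there is a positive continuous additive functional $L$ such that, for Borel $\psi\geq0$ and $R_\lambda(x):=\Ebb_x\int_0^\infty e^{-\lambda t}\intd L_t$,
\begin{equation}\label{eq:Revuz}
\Ebb\int_0^1\psi(X(t))\intd L_t=\int\psi\intd\nu,\qquad \int R_\lambda\intd\nu=\sup_{u\text{ smooth}}\frac{(\int u\intd\nu)^2}{\cE_\lambda(u)}.
\end{equation}
\end{itemize}
Since $\Omega$ is connected, only constants have zero energy. By the spectral theorem, the stationary process is therefore mixing. In particular, an event of positive probability on the time interval $[0,1]$ occurs almost surely on infinitely many of the intervals $[n,n+1]$.

\subsection{Hausdorff dimension and quasihyperbolic distance}

We use the countable stability of the Hausdorff dimension and the following facts \cite[Chapters 4 and 8]{Mattila}.
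\begin{itemize}
\item \textit{Covers:} A set that has covers $\{U_i\}$ with $\sum_i(\operatorname{diam}U_i)^s$ arbitrarily small has dimension at most $s$.
\item \textit{Energy method:} A set that carries a nonzero finite measure $\nu$ with $\iint|x-y|^{-s}\intd\nu\intd\nu<\infty$ has dimension at least $s$.
\item \textit{Frostman's lemma:} A compact set of dimension greater than $s$ carries a probability measure with $\nu(B(x,r))\leq Cr^s$.
\end{itemize}
The number $\dim\omega$ is the smallest dimension of a Borel set of full harmonic measure.

The quasihyperbolic distance $\qh(x,y)$ is the infimum of $\int\delta^{-1}\intd s$ over curves from $x$ to $y$ in $\Omega$. Harnack's inequality gives $|\nabla\log g|\leq C/\delta$. Hence, with constants depending on $M$,
\begin{equation}\label{eq:qh}
\qh(x,y)\leq M\quad\Longrightarrow\quad\delta(x)\asymp\delta(y),\quad g(x)\asymp g(y),\quad|x-y|\leq C\delta(x).
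\end{equation}

\section{General case}\label{sc:general}

In this section $\Omega$ is an arbitrary bounded domain. We begin with a standard estimate for hitting probabilities.

\begin{lemma}\label{lm:hit}
Let $K\subset\overline\Omega$ be closed, let $\tau>0$, and let $u\in\cF$ satisfy $u\geq1$ q.e.\ on $K$. Then
\[\Pbb(T_K\leq\tau)\leq3\big(\tau\cE(u)+\|u\|^2\big).\]
\end{lemma}
\begin{proof}
Let $H$ be the equilibrium potential of $K$ for $\lambda=1/\tau$. Since $1-H$ vanishes q.e.\ on $K$, minimality gives $\cE_\lambda(H,1-H)=0$. Therefore
\begin{equation}\label{eq:equilibrium}
\Ebb[e^{-T_K/\tau}]=\int H\intd\mu=\tau\cE_\lambda(H,1)=\tau\cE(H)+\|H\|^2\leq\tau\cE(u)+\|u\|^2,
\end{equation}
and Markov's inequality finishes the proof.
\end{proof}

Taking $u$ to be a function of $g$ plays the role of the reduction to a classical Bessel process in \cite{HA2}. It yields the threshold.

\begin{theorem}\label{th:threshold}
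Let $\Omega$ be a bounded domain. If $k\geq1/2$, then $X^{-1}(\bd)$ is almost surely empty. If $0<k<1/2$, it is almost surely unbounded and has dimension at most $1-2k$.
\end{theorem}
\begin{proof}
Testing $-\Delta g=\varphi$ against $\min\{g,\varepsilon\}$ gives
\begin{equation}\label{eq:levels}
\int_{\{g<\varepsilon\}}|\nabla g|^2\intd x\leq\varepsilon.
\end{equation}
Let $u_\varepsilon:=\min\{1,(2-g/\varepsilon)_+\}$. Then $1-u_\varepsilon\in W_0^{1,2}(\Omega)$, so $u_\varepsilon=1$ q.e.\ on $\bd$. Moreover, $\|u_\varepsilon\|^2\leq C\varepsilon^q$, and $\cE(u_\varepsilon)\leq C\varepsilon^{q-1}$ by \eqref{eq:levels}.

Suppose $q\geq1$. The gradients of the functions $u_{2^{-j}}$ live on disjoint sets, so $n^{-1}\sum_{j=1}^nu_{2^{-j}}$ has $\cE_1$-energy at most $C/n$. By Lemma~\ref{lm:hit}, the boundary is never hit.

Suppose $q<1$. Lemma~\ref{lm:hit} with $\varepsilon=\tau=1/n$ shows that, on average, at most $Cn^{1-q}$ of the intervals $((j-1)/n,j/n]\subset(0,1]$ contain a collision. With stationarity, this gives the bound on the dimension. Next, summing \eqref{eq:levels} over dyadic levels shows that $\int_\Omega|\nabla g|^2g^{-q}\intd x<\infty$. By the Cauchy--Schwarz inequality,
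\[\Big|\int v\varphi\intd x\Big|=\Big|\int\langle\nabla v,\nabla g\rangle\intd x\Big|\leq C\cE(v)^{1/2},\qquad v\in C_c^\infty(\Omega).\]
The inequality between the outer terms extends to $\cF_0$ and fails for $v=1$. Thus $1\notin\cF_0$, so $\bd$ has positive capacity and is hit with positive probability. By mixing, it is hit at arbitrarily large times almost surely.
\end{proof}

All of our finer upper bounds come from the next statement.

\begin{lemma}[Criterion for upper bounds]\label{lm:upper}
Let $K\subset\bd$ be closed and $s>0$. Each of the following conditions implies $\dim(X^{-1}(K))\leq s$ almost surely.
\begin{itemize}
\item[(a)] There are finite covers of $K$ by balls $B(z_i,r_i)$, $r_i\leq1$, for which $\sum_ir_i^{2s-2}\mu(B(z_i,2r_i))$ is arbitrarily small.
\item[(b)] We have $s\leq1$ and $\int_O\delta^{2s-2}\intd\mu<\infty$ for some open set $O\supset K$.
\end{itemize}
\end{lemma}
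\begin{proof}
Apply Lemma~\ref{lm:hit} with $u(x)=\min\{1,(2-|x-z|/r)_+\}$. It shows that $X$ visits $B(z,r)$ during a given interval $(t,t+r^2]$ with probability at most $5\mu(B(z,2r))$. Given a cover as in (a), cover $(0,1]$ for each $i$ by at most $2r_i^{-2}$ intervals of length $r_i^2$, and keep those during which $X$ visits $B(z_i,r_i)$. The intervals $I$ that we keep cover $X^{-1}(K)\cap(0,1]$, and
\[\Ebb\sum_I|I|^s\leq10\sum_ir_i^{2s-2}\mu(B(z_i,2r_i)).\]
The right side can be made arbitrarily small, so $\dim(X^{-1}(K)\cap(0,1])\leq s$ almost surely. Stationarity and countable stability give the claim.

Under (b), cover $K$ by the balls of radius $r$ centered at a maximal $r$-separated subset of $K$. For small $r$, the doubled balls have bounded overlap and lie in $O\cap\{\delta<2r\}$. The sum in (a) is then at most $C\int_{O\cap\{\delta<2r\}}\delta^{2s-2}\intd\mu$, which tends to zero with $r$.
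\end{proof}

For lower bounds, we first convert a trace inequality into a statement about collision times.

\begin{lemma}\label{lm:trace}
Let $\nu$ be a probability measure on $\bd$ and $\gamma>0$. Assume that
\[\Big(\int|u|\intd\nu\Big)^2\leq C\lambda^{-\gamma}\cE_\lambda(u)\qquad\text{for all smooth $u$ and all $\lambda\geq1$.}\]
Then $\dim(X^{-1}(\bd))\geq\gamma$ almost surely.
\end{lemma}
\begin{proof}
Let $L$ be the additive functional of $\nu$. By \eqref{eq:Revuz}, the measure $\ud L$ on $[0,1]$ is carried by $X^{-1}(\bd)$, and $\Ebb[L_1]=1$. The strong Markov property and \eqref{eq:Revuz} give
\[\Ebb\int_0^1\!\!\int_s^\infty e^{-\lambda(t-s)}\intd L_t\intd L_s=\Ebb\int_0^1R_\lambda(X(s))\intd L_s=\int R_\lambda\intd\nu\leq C\lambda^{-\gamma}.\]
For $0<\gamma'<\gamma$ and $0<t\leq1$ we have $t^{-\gamma'}\leq C\sum_{j\geq0}2^{j\gamma'}e^{-2^jt}$. Consequently,
\[\Ebb\int_0^1\!\!\int_0^1\frac{\ud L_t\intd L_s}{|t-s|^{\gamma'}}\leq C\sum_{j\geq0}2^{j(\gamma'-\gamma)}<\infty.\]
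By the energy method, $\dim(X^{-1}(\bd)\cap[0,1])\geq\gamma$ almost surely on the event $\{L_1>0\}$. This event has positive probability, and mixing completes the proof.
\end{proof}

The trace inequality holds whenever the boundary can be approached along a family of chains that is sufficiently spread out.

\begin{lemma}[Criterion for lower bounds]\label{lm:lower}
Let $(E,\nu)$ be a probability space, and let $y_n:E\to\Omega$, $n\geq0$, be measurable maps that converge $\nu$-almost everywhere to a map $y_\infty:E\to\bd$. Assume that there are $\rho\in(0,1)$ and $\gamma,M>0$ such that, for all $n\geq0$ and $x\in\Omega$,
\begin{gather}
\qh(y_n,y_{n+1})\leq M\quad\text{and}\quad\delta(y_n)\geq c\rho^n\quad\text{on }E,\label{eq:chain1}\\
\nu\big(\qh(y_n,x)\leq M+2\big)\leq C\rho^{2\gamma n}\,\delta(x)^{N-2}g(x)^q.\label{eq:chain2}
\end{gather}
Then $\dim(X^{-1}(\bd))\geq\gamma$ almost surely.
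\end{lemma}
\begin{proof}
Let $u$ be smooth, and let $\bar u(x)$ be its Lebesgue average over $B_x:=B(x,\delta(x)/2)$. Every point of $B_x$ is within quasihyperbolic distance $1$ of $x$. Since $\bar u(x)$ is the average of $u(x+\delta(x)v)$ over $|v|<1/2$, the local Lipschitz constant of $\bar u$ at $x$ is at most $3/2$ times the average of $|\nabla u|$ over $B_x$. It is therefore at most
\[\frac{C}{\delta(x)}\Big(\int_{B_x}|\nabla u|^2\delta^{2-N}\intd y\Big)^{1/2}.\]
Integrating along a curve of quasihyperbolic length at most $M+1$ from $y_j$ to $y_{j+1}$, we get
\[|\bar u(y_{j+1})-\bar u(y_j)|^2\leq C\int_{\{x:\,\qh(y_j,x)\leq M+2\}}|\nabla u|^2\delta^{2-N}\intd x.\]
Similarly, the bound $\delta(y_n)\geq c\rho^n$ gives
\[|\bar u(y_n)|^2\leq C\rho^{-2n}\int_{\{x:\,\qh(y_n,x)\leq1\}}u^2\delta^{2-N}\intd x.\]
We integrate both inequalities over $E$ and use Fubini's theorem and \eqref{eq:chain2}:
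\[\int|\bar u(y_{j+1})-\bar u(y_j)|^2\intd\nu\leq C\rho^{2\gamma j}\cE(u),\qquad\int|\bar u(y_n)|^2\intd\nu\leq C\rho^{2\gamma n}\rho^{-2n}\|u\|^2.\]
By continuity, $\bar u(y_j)\to u(y_\infty)$ almost everywhere. Summing over $j\geq n$ with Minkowski's inequality yields
\[\int|u(y_\infty)|^2\intd\nu\leq C\rho^{2\gamma n}\big(\cE(u)+\rho^{-2n}\|u\|^2\big).\]
Given $\lambda\geq1$, choose $n$ with $\rho^{-2n}\leq\lambda<\rho^{-2n-2}$. The right side is then at most $C\lambda^{-\gamma}\cE_\lambda(u)$, so Lemma~\ref{lm:trace} applies to the law of $y_\infty$.
\end{proof}

\section{Non-tangentially accessible case}\label{sc:NTA}

In this section $0<q<1$ and $\Omega$ is NTA, which means that the following two conditions hold \cite{JerisonKenig}.
\begin{itemize}
\item There are $A>1$ and $r_0\in(0,1]$ such that, for $z\in\bd$ and $r\leq r_0$, each of the sets $B(z,r)\cap\Omega$ and $B(z,r)\setminus\overline\Omega$ contains a ball of radius $r/A$.
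\item For every $\Lambda$, the distance $\qh(x,y)$ is bounded over all pairs with $|x-y|\leq\Lambda\min\{\delta(x),\delta(y)\}$.
\end{itemize}
Fix a dense sequence in $\Omega$, and let $a_r(z)$ be its first point that lies in $B(z,r)$ and has $\delta>r/(2A)$. We quote the Carleson estimate, the H\"older decay of the Green function, and its comparison with harmonic measure \cite[Section 4]{JerisonKenig}; see also \cite{AikawaHirata}. After decreasing $r_0$, there is $\alpha>0$ such that, for $z\in\bd$ and $r\leq r_0$,
\begin{equation}\label{eq:JK}
\sup_{B(z,2r)}g\leq Cg(a_r(z))\leq Cr^\alpha,\qquad\omega(B(z,r))\asymp r^{N-2}g(a_r(z)).
\end{equation}
Moreover, $\omega$ is doubling: $\omega(B(z,2r))\leq C\omega(B(z,r))$ for all $z\in\bd$ and $r>0$. We abbreviate
\[\Phi_d(z,r):=\omega(B(z,r))^q\,r^{(1-q)d},\qquad s(d):=\Big(\frac12-k\Big)(d-N+2).\]
The two criteria of Section~\ref{sc:general} will match because \eqref{eq:JK} gives
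\begin{equation}\label{eq:Phi}
\Phi_d(z,r)\asymp r^{2s(d)}\,r^{N-2}g(a_r(z))^q,\qquad r\leq r_0.
\end{equation}

\begin{lemma}\label{lm:Renyi}
We have $\sD_q(\omega)>N-2$ and $\dim\omega\leq\sD_q(\omega)\leq\dim\bd$.
\end{lemma}
\begin{proof}
By \eqref{eq:JK}, $\Phi_{N-2+\alpha}(z,r)\geq c\,\omega(B(z,r))$. Summing over a cover gives $\sD_q(\omega)\geq N-2+\alpha$.

Let $d>\sD_q(\omega)$, and choose covers with $\sum\Phi_d\leq2^{-n}$, $n\geq1$. Call a ball heavy if $\omega(B(z,r))\geq r^d$, and light otherwise. In the $n$-th cover, the heavy balls satisfy $\sum r^d\leq2^{-n}$, and the light ones have total harmonic measure at most $2^{-n}$. By the Borel--Cantelli lemma, $\omega$-almost every point lies in a heavy ball of the $n$-th cover for all large $n$. The set of such points has dimension at most $d$, so $\dim\omega\leq d$.

Let $d>\dim\bd$. Take a finite cover by balls centered on $\bd$ with $\sum r_i^d$ small, and pass to a disjoint subfamily whose triples cover $\bd$. By doubling and H\"older's inequality,
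\[\sum_i\Phi_d(z_i,3r_i)\leq C\Big(\sum_i\omega(B(z_i,r_i))\Big)^q\Big(\sum_ir_i^d\Big)^{1-q}\leq C\Big(\sum_ir_i^d\Big)^{1-q}.\]
Hence $\sD_q(\omega)\leq d$.
\end{proof}

\begin{lemma}\label{lm:Frostman}
For $0\leq d<\sD_q(\omega)$ there is a probability measure $\nu$ on $\bd$ with $\nu(B(z,r))\leq C\Phi_d(z,r)$ for all $z\in\bd$ and $r>0$.
\end{lemma}
\begin{proof}
We follow the usual proof of Frostman's lemma. Consider the half-open dyadic cubes $Q$ of side $\ell(Q)\leq1/(2\sqrt N)$ that meet $\bd$. Choose $z_Q\in Q\cap\bd$ and put $\Phi(Q):=\Phi_d(z_Q,2\sqrt N\ell(Q))$. Since $d<\sD_q(\omega)$, there is $c_0>0$ such that $\sum\Phi(Q)\geq c_0$ for every finite cover of $\bd$ by these cubes.

Place the mass $\Phi(Q)$ at $z_Q$ for every cube of side $2^{-n}$. Then pass through the coarser generations in turn, and scale the mass of a cube $Q$ down to $\Phi(Q)$ whenever it exceeds this value. The resulting measure $\nu_n$ satisfies $\nu_n(Q)\leq\Phi(Q)$ for $\ell(Q)\geq2^{-n}$. The maximal cubes with equality are disjoint and cover $\bd$, so the mass of $\nu_n$ lies between $c_0$ and a constant.

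A small ball $B(z,r)$ meets a bounded number of cubes of a generation with $\ell(Q)\asymp r$, and each of them has $\Phi(Q)\leq C\Phi_d(z,r)$ by doubling. A normalized weak limit point of $(\nu_n)$ thus has the required property for small $r$. For the other radii, $\Phi_d$ is bounded below.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Upper bound.} Let $d>\sD_q(\omega)$, so that $s(d)>0$ by Lemma~\ref{lm:Renyi}. There are covers with $\sum\Phi_d$ arbitrarily small, and once the sum is small enough all radii are below $r_0$. By \eqref{eq:JK} and \eqref{eq:Phi},
\[r^{2s(d)-2}\mu(B(z,2r))\leq Cr^{2s(d)+N-2}g(a_r(z))^q\leq C\Phi_d(z,r).\]
Lemma~\ref{lm:upper}(a) gives $\dim(X^{-1}(\bd))\leq s(d)$ almost surely.

\emph{Lower bound.} Let $N-2<d<\sD_q(\omega)$, and take $\nu$ from Lemma~\ref{lm:Frostman}. We apply Lemma~\ref{lm:lower} with $E=\bd$, $r_n=2^{-n}r_0$, $y_n(z)=a_{r_n}(z)$ and $\rho=1/2$. The NTA conditions give \eqref{eq:chain1} for some $M$. To check \eqref{eq:chain2}, fix $x$ and $n$. We may assume that some $z\in\bd$ satisfies $\qh(y_n(z),x)\leq M+2$. By \eqref{eq:qh}, we then have $\delta(x)\asymp r_n$ and $g(x)\asymp g(a_{r_n}(z))$, and all other such boundary points lie in $B(z,Cr_n)$. By doubling and \eqref{eq:Phi},
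\[\nu\big(\qh(y_n,x)\leq M+2\big)\leq C\Phi_d(z,r_n)\leq C2^{-2s(d)n}\delta(x)^{N-2}g(x)^q.\]
Hence $\dim(X^{-1}(\bd))\geq s(d)$ almost surely. Letting $d$ tend to $\sD_q(\omega)$ from both sides proves the formula.

Finally, suppose that the surface measure of $\bd$ is finite. It is also positive, because $\Omega$ is bounded. Badger \cite{Badger} proved that in an NTA domain with finite surface measure, every boundary set of zero harmonic measure has zero surface measure. Therefore $\dim\omega=\dim\bd=N-1$, and Lemma~\ref{lm:Renyi} gives $\sD_q(\omega)=N-1$.
\end{proof}

\begin{remark}\label{rm:BCR}
Doubling implies $\omega(B(z,r))\geq cr^\theta$ for $r\leq1$ and some $\theta>0$. Hence $q\theta+(1-q)\sD_q(\omega)\geq\dim\bd$, and by Lemma~\ref{lm:Renyi} we get $\sD_q(\omega)\to\dim\bd$ as $q\downarrow0$. This recovers the formula of \cite{BCR} in the limit. It also shows that if $\dim\bd>N-1$, the collision dimension exceeds $1/2-k$ for small $k$.
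\end{remark}

\section{Planar case}\label{sc:plane}

Now let $0<q<1$, and let $f$ map $\D$ conformally onto a bounded domain $\Omega$. Conformal invariance of the Green function and Koebe's distortion theorem \cite[Chapter 1]{Pommerenke} give
\begin{equation}\label{eq:Koebe}
g(f(w))\asymp1-|w|,\qquad\delta(f(w))\asymp(1-|w|)|f'(w)|.
\end{equation}
In particular, $\qh(f(w),f(w'))$ is comparable to the hyperbolic distance between $w$ and $w'$. For $a<1$, define
\[\Theta_a:=\Big\{\zeta\in\partial\D:\ \liminf_{r\uparrow1}\frac{\log|f'(r\zeta)|}{-\log(1-r)}\geq a\Big\}.\]

\begin{theorem}[Lower bound for the dimension]\label{th:planeLower}
For every $a<1$, almost surely,
\[\dim\big(X^{-1}(\bd)\big)\geq\frac{\dim\Theta_a-2k}{2(1-a)}.\]
In particular, $\dim(X^{-1}(\bd))\geq1/2-k$ almost surely.
\end{theorem}
\begin{proof}
We may assume $\dim\Theta_a>q$. Let $a'<a$ and $q<d<\dim\Theta_a$. The compact sets
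\[E_j:=\big\{\zeta\in\partial\D:\ |f'(r\zeta)|\geq j^{-1}(1-r)^{-a'}\text{ for all }0\leq r<1\big\},\qquad j\geq1,\]
cover $\Theta_a$. One of them, say $E$, has dimension greater than $d$ and carries a probability measure with $\nu(B(\zeta,r))\leq Cr^d$. By Beurling's theorem, $f$ has radial limits outside a set of zero logarithmic capacity \cite[Chapter 9]{Pommerenke}, hence $\nu$-almost everywhere. These limits lie in $\bd$.

Put $y_n(\zeta):=f((1-2^{-n})\zeta)$. By \eqref{eq:Koebe}, condition \eqref{eq:chain1} holds on $E$ with $\rho=2^{-(1-a')}$. If $x=f(w)$ and $\qh(y_n(\zeta),x)\leq M+2$, then $1-|w|\asymp2^{-n}$ and $|\zeta-w|\leq C2^{-n}$. The left side of \eqref{eq:chain2} is therefore either zero or at most
\[C2^{-nd}\leq C2^{-n(d-q)}g(x)^q.\]
So \eqref{eq:chain2} holds with $\gamma=(d-q)/(2(1-a'))$. We apply Lemma~\ref{lm:lower} and let $a'\uparrow a$ and $d\uparrow\dim\Theta_a$.

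Makarov's law of the iterated logarithm \cite{Makarov85} implies that $\log|f'(r\zeta)|=o(|\log(1-r)|)$ for almost every $\zeta$. Thus $\dim\Theta_0=1$, and the choice $a=0$ gives the second claim.
\end{proof}

For the upper bound we change variables using \eqref{eq:Koebe}. For every open set $O$ and $0<p<2$,
\begin{equation}\label{eq:change}
\int_O\delta^{p-2}\intd\mu\asymp\int_{f^{-1}(O\cap\Omega)}(1-|w|)^{p+q-2}|f'(w)|^p\intd A(w),
\end{equation}
where $\ud A$ is the area element. Take $O=\R^2$. The integral converges if $\beta_f(p)<p+q-1$. Since integral means increase with the radius, it diverges if $\beta_f(p)>p+q-1$. By \eqref{eq:root},
\begin{equation}\label{eq:critical}
\int\delta^{p-2}\intd\mu\quad\text{is finite for }p_f(k)<p<2\text{ and infinite for }0<p<p_f(k).
\end{equation}

\begin{theorem}[Upper bound for the dimension]\label{th:planeUpper}
Almost surely, $\dim(X^{-1}(\bd))\leq p_f(k)/2$. Moreover, \eqref{eq:frequency} holds.
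\end{theorem}
\begin{proof}
The first claim follows from \eqref{eq:critical} and Lemma~\ref{lm:upper}(b). For the second, write $T=T_{\bd}$. We show that
\begin{equation}\label{eq:twosided}
\Pbb(T\leq\tau)\asymp\mu(\delta^2\leq\tau).
\end{equation}
The upper estimate is Lemma~\ref{lm:hit} with $u=(1-\delta/\sqrt\tau)_+$. For the lower one we use the weighted Hardy inequality \cite{Kufner}, which holds because $q<1$:
\[\int_\D v^2(1-|w|)^{q-2}\intd A\leq C\int_\D|\nabla v|^2(1-|w|)^q\intd A,\qquad v\in C_c^\infty(\D).\]
By \eqref{eq:Koebe} and Fatou's lemma, it gives $\int v^2\delta^{-2}\intd\mu\leq C\cE(v)$ for all $v\in\cF_0$. Let $H$ be the equilibrium potential of $\bd$ for $\lambda=1/\tau$, so that $1-H\in\cF_0$. On $\{\delta^2\leq\tau\}$ we have $1\leq2H^2+2\tau(1-H)^2\delta^{-2}$. With \eqref{eq:equilibrium}, we obtain
\[\mu(\delta^2\leq\tau)\leq C\big(\|H\|^2+\tau\cE(H)\big)=C\,\Ebb[e^{-T/\tau}]\leq C\sum_{j\geq0}e^{-j}\,\Pbb\big(j\tau<T\leq(j+1)\tau\big).\]
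By stationarity, each probability in the sum is at most $\Pbb(T\leq\tau)$. This proves \eqref{eq:twosided}.

Now $\Ebb[\mathcal N_n]=n\Pbb(T\leq1/n)$, so by monotonicity of the probability, the limit superior in \eqref{eq:frequency} may be taken along $n=2^j$. By \eqref{eq:twosided}, for $0<p<2$ the series $\sum_j2^{-jp/2}\Ebb[\mathcal N_{2^j}]$ converges if and only if $\int\delta^{p-2}\intd\mu<\infty$. The root test and \eqref{eq:critical} give \eqref{eq:frequency}.
\end{proof}

It remains to show that $p_*(k)/2$ cannot be lowered. A map with large integral means may be extremal only on sparse scales, which the Hausdorff dimension need not detect. We therefore select one good scale and repeat it, in the manner of the conformal snowflakes of \cite{BeliaevSmirnov}.

\begin{lemma}\label{lm:snowflake}
For every $0<p<p_*(k)$ there are a conformal map $f$ of $\D$ onto a Jordan domain and a number $a<1$ such that $\dim\Theta_a\geq q+p(1-a)$.
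\end{lemma}
\begin{proof}
Since $\beta_*(p)>p+q-1$, there are $\varepsilon>0$ and a conformal map $\psi$ of $\D$ into itself with $\psi(0)=0$ and $\beta_\psi(p)>p+q-1+3\varepsilon$. We lift it to the upper half-plane $\Hbb$ by
\[\phi(z):=z+\frac1{2\pi i}\log\frac{\psi(w)}w,\qquad w=e^{2\pi iz}.\]
The map $\phi$ is injective and satisfies $\phi(z+1)=\phi(z)+1$, and $\im\phi(z)\geq\im z$ by the Schwarz lemma. Since $|\psi(w)/w|\asymp1$, we have $|\phi'(z)|\asymp|\psi'(w)|$. The image of $\psi$ has finite area, so $(1-|w|)|\psi'(w)|\to0$ as $|w|\to1$. Also, $\phi(z)-z$ is bounded for $\im z\geq1$. Hence, for all large integers $m$,
\begin{equation}\label{eq:phi}
|\phi'(z+i/m)|\leq\frac m2,\qquad|\phi(z+i/m)-z|\leq\Lambda:=C\log m,\qquad z\in\overline\Hbb,
\end{equation}
where the second bound follows by integrating $|\phi'|\leq C/\im z$ vertically. By Koebe's theorem, $\log|\phi'|$ is Lipschitz for the hyperbolic metric of $\Hbb$, with an absolute constant.

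We first select the scale. Put $z_j:=(j+i)/m$ for $0\leq j<m$, where $i$ is the imaginary unit. By the choice of $\psi$ and Koebe's theorem, there are arbitrarily large $m$ with
\[\sum_{j=0}^{m-1}|\phi'(z_j)|^p\geq m^{p+q+3\varepsilon}.\]
The numbers $|\phi'(z_j)|$ lie in $[m^{-C},m/2]$, so they fall into $O(\log m)$ dyadic classes. For large $m$, the class contributing most to the sum provides $a_0<1$ and a set of indices $J$ with
\begin{equation}\label{eq:digits}
|\phi'(z_j)|\geq m^{a_0}\quad\text{for }j\in J,\qquad|J|\geq m^{q+p(1-a_0)+2\varepsilon}.
\end{equation}

Next we construct $f$. Consider the continuous maps $F:\overline\Hbb\to\overline\Hbb$, holomorphic in $\Hbb$, such that $F(z+1)=F(z)+1$ and $|F(z)-z|\leq2\Lambda$. They form a complete metric space under the supremum distance. By \eqref{eq:phi}, the right side of
\begin{equation}\label{eq:fixed}
F(z)=\phi\Big(\frac{F(mz)+i}m\Big)
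\end{equation}
defines a contraction of this space, so \eqref{eq:fixed} has a solution $F$. If $F(z)=F(z')$, then $F(mz)=F(mz')$ because $\phi$ is injective. Iterating gives $m^n|z-z'|\leq4\Lambda$ for all $n$, so $z=z'$. It follows that $f(e^{2\pi iz}):=e^{2\pi iF(z)}$, $f(0):=0$, is holomorphic in $\D$ and is continuous and injective on $\overline\D$. Thus $f(\D)$ is a Jordan domain. Moreover, $|f'(e^{2\pi iz})|\asymp|F'(z)|$, with constants depending on $m$.

Finally we estimate $F'$. Let $z=x+iy$ with $0<y\leq1/m$ and $j/m\leq x\leq(j+1)/m$ for some $j\in J$. The point $z^*:=(F(mz)+i)/m$ has imaginary part at least $1/m$ and lies within $(2\Lambda+2)/m$ of $z_j$. Its hyperbolic distance from $z_j$ is therefore $O(\log\log m)$. If $m$ is large, \eqref{eq:digits} and \eqref{eq:fixed} give
\[|F'(z)|=|\phi'(z^*)|\,|F'(mz)|\geq m^{a}|F'(mz)|,\qquad a:=a_0-\varepsilon.\]
The function $|F'|$ is periodic and is bounded below for $1/m\leq\im z\leq1$. If all base-$m$ digits of $x\in[0,1]$ lie in $J$, iteration gives $|F'(x+iy)|\geq cy^{-a}$ for $0<y\leq1$, so $e^{2\pi ix}\in\Theta_a$. These $x$ form a set of dimension $\log|J|/\log m$. By \eqref{eq:digits} and $p<2$,
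\[\dim\Theta_a\geq q+p(1-a_0)+2\varepsilon\geq q+p(1-a).\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:plane}]
The inequalities and \eqref{eq:frequency} follow from Theorems~\ref{th:planeLower} and \ref{th:planeUpper} and from $\beta_f\leq\beta_*$. For the disc, $\beta_f=0$ and $p_f(k)=1-2k$, so the lower bound is attained. For any $0<p<p_*(k)$, Theorem~\ref{th:planeLower} shows that the dimension is at least $p/2$ in the domain of Lemma~\ref{lm:snowflake}.
\end{proof}

We close the section with a random domain in which our upper and lower bounds coincide.

\begin{theorem}\label{th:SLE}
Let $0<\kappa\leq4$ and $0<k<1/2$. Let $\eta$ be a chordal $\mathrm{SLE}_\kappa$ in $\D$ from $-i$ to $i$, and let $\Omega$ be the component of $\D\setminus\eta$ with $1$ on its boundary. For almost every $\eta$, formula \eqref{eq:SLE} holds almost surely.
\end{theorem}
\begin{proof}
The curve is simple and meets $\partial\D$ only at $\pm i$. Hence $\Omega$ is a Jordan domain, and $f$ extends to a homeomorphism of the closures. For $0<b<1/2$, put
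\[a(b):=\frac b{1-b},\qquad p(b):=c_\kappa b(2-b),\qquad\xi(b):=1-\frac{c_\kappa b^2}{1-b}.\]
We use two results of Gwynne, Miller and Sun \cite[Theorem 1.1 and Corollary 1.9]{GMS}, rewritten in the parameter $b$. If $\xi(b)>0$, then the following hold almost surely.
\begin{itemize}
\item The set of $\zeta$ at which $\log|f'(r\zeta)|/|\log(1-r)|\to a(b)$ has dimension $\xi(b)$.
\item For every closed arc $I\subset\partial\D$ with $f(I)\subset\eta\setminus\{\pm i\}$, we have $\int_I|f'(r\zeta)|^{p(b)}|\ud\zeta|\leq(1-r)^{-c_\kappa b^2+o(1)}$.
\end{itemize}
Since $c_\kappa\geq2$, there is a unique $b\in(0,1/2)$ with $2c_\kappa b(1-b)=1-q$. For this $b$, direct calculation gives
\[\xi(b)=q+(1-a(b))\,p(b)>0,\qquad p(b)=\frac12\Big(1-q+c_\kappa-\sqrt{c_\kappa^2-2c_\kappa(1-q)}\Big)\in(1-q,2).\]
The first item and Theorem~\ref{th:planeLower} give the lower bound $p(b)/2$, which is the right side of \eqref{eq:SLE}.

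For the upper bound, take $b'$ slightly larger than $b$ and put $p'=p(b')$. Then
\[p'-c_\kappa b'^2=2c_\kappa b'(1-b')>1-q.\]
By the second item, \eqref{eq:change} is finite for the exponent $p'$ when $O$ is a small neighborhood of a compact subarc of $\eta\setminus\{\pm i\}$. The same holds for compact subarcs of the open semicircle in $\bd$, because $f'$ is locally bounded there by Schwarz reflection and $p'>1-q$. By Lemma~\ref{lm:upper}(b), the times spent on each of these arcs have dimension at most $p'/2$. The points $\pm i$ satisfy Lemma~\ref{lm:upper}(a) for every $s>0$, since $\mu(B(z,2r))\leq Cr^2$. We conclude by countable stability, letting $b'\downarrow b$ along a sequence.
\end{proof}

\section{Higher-dimensional case}\label{sc:space}

Let $N\geq3$. To suppress collisions, we hide the boundary behind a cage of small beads, which makes the Green function tiny behind it. We then attach each bead to the boundary by a thin stem, so that the domain remains a topological ball. The stems are negligible in Lemma~\ref{lm:upper}(a) because their dimension is at most $N-2$, and this is the step that fails in the plane.

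Fix $\varphi$ radial and supported in $B(0,1/4)$. For a bounded domain $U\supset\supp\varphi$, define $g_U$ as in Section~\ref{sc:setting}. By the maximum principle, $g_U$ increases with $U$.

\begin{lemma}\label{lm:cage}
Let $U\supset\supp\varphi$ be a bounded domain with smooth boundary, and let $\varepsilon,\eta\in(0,1)$ with $\eta<\dist(\supp\varphi,\partial U)$. There is a diffeomorphism $\Psi$ of $\R^N$ with the following properties. It is the identity outside the $\eta$-neighborhood of $\partial U$, it moves no point by more than $\eta$, and $U':=\Psi(U)\subset U$. Moreover, $\partial U'$ has a finite cover by open balls $B(z_i,r_i)$ with $r_i\leq1$ and
\begin{equation}\label{eq:cage}
\sum_ir_i^{N-2+\varepsilon}\sup_{B(z_i,2r_i)}g_{U'}^{\,\varepsilon}\leq\varepsilon.
\end{equation}
\end{lemma}
\begin{proof}
Fix $\theta<\eta/4$ so small that normal coordinates are smooth on the closed $2\theta$-neighborhood of $\partial U$. Put
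\[\Sigma:=\{x\in U:\dist(x,\partial U)=\theta\},\qquad V:=\{x\in U:\dist(x,\partial U)<\theta\}.\]
For small $\ell>0$, let $P$ be a maximal $\ell$-separated subset of $\Sigma$, so that $|P|\leq C\ell^{1-N}$. Here and below, constants do not depend on $\ell$. Define the radius $b$ of the beads by
\[b^{N-2}=\ell^{N-1-\varepsilon/2},\]
and note that $b/\ell\to0$ as $\ell\to0$. Let $U_\ell:=U\setminus\bigcup_{y\in P}\overline{B(y,b)}$ and $v:=g_{U_\ell}$. Then $0\leq v\leq g_U\leq C$ and $\int|\nabla v|^2\intd x=\int v\varphi\intd x\leq C$.

\emph{Screening.} Since $v$ vanishes on $B(y,b)$, for every unit vector $e$ and $b<r<2\ell$ we have
\[v(y+re)^2\leq\int_b^\infty s^{1-N}\intd s\int_b^{2\ell}|\nabla v(y+se)|^2s^{N-1}\intd s.\]
Integration in polar coordinates gives
\[\int_{B(y,2\ell)}v^2\intd x\leq C\ell^Nb^{2-N}\int_{B(y,2\ell)}|\nabla v|^2\intd x=C\ell^{1+\varepsilon/2}\int_{B(y,2\ell)}|\nabla v|^2\intd x.\]
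The balls $B(y,2\ell)$, $y\in P$, have bounded overlap and cover the $\ell$-neighborhood $\Sigma_\ell$ of $\Sigma$. Averaging along normal segments of length $\ell$, we obtain
\[\int_\Sigma v^2\intd S\leq\frac C\ell\int_{\Sigma_\ell}v^2\intd x+C\ell\int_{\Sigma_\ell}|\nabla v|^2\intd x\leq C\ell^{\varepsilon/2}.\]
The function $v$ is continuous, subharmonic in $V$, and zero on $\partial U$. In $V$ it is thus bounded by the Poisson integral of its values on $\Sigma$. The Poisson kernel of $V$ is bounded on $\Sigma$, uniformly over poles within $\theta/2$ of $\partial U$. Hence
\begin{equation}\label{eq:screen}
v(x)\leq C\ell^{\varepsilon/4}\qquad\text{whenever }\dist(x,\partial U)\leq\theta/2.
\end{equation}

\emph{The cover.} We choose three families of balls and estimate their contributions to the sum in \eqref{eq:cage}, with $v$ in place of $g_{U'}$. The first is a fixed finite cover of $\partial U$ by balls of radius $\theta/4$ centered on $\partial U$. By \eqref{eq:screen}, its contribution tends to zero with $\ell$. The second consists of the balls $B(y,2b)$, $y\in P$, and contributes at most
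\[C\ell^{1-N}b^{N-2+\varepsilon}=C\ell^{-\varepsilon/2}b^\varepsilon\leq C\ell^{\varepsilon/2}.\]
Fix $\ell$ so small that these two families contribute at most $\varepsilon/2$. Let $S_y$ be the closed normal segment from $y\in P$ to $\partial U$. Since $N-2+\varepsilon>1$, these finitely many segments can be covered by a third finite family that contributes at most $\varepsilon/2$. Let $O$ be the union of the three families.

\emph{The diffeomorphism.} The segments are at mutual distance at least $c\ell$. As $b/\ell\to0$, we may assume that $\ell$ was chosen so that $b<\theta$ and the compact sets $S_y\cup\overline{B(y,b)}$ are disjoint. Choose disjoint open neighborhoods $O_y\subset O$ of these sets, each of diameter less than $\eta$.

Let $n_y$ be the unit vector along $S_y$ pointing towards $y$. Take a smooth cutoff $\chi\geq0$ that equals $1$ near $S_y$ and is supported in $O_y$, so close to $S_y$ that $n_y$ points strictly into $U$ at all points of $\partial U\cap\supp\chi$. The forward flow of $\chi n_y$ maps $U$ into itself. At a time slightly larger than $\theta$, it carries a point outside $\overline U$ to $y$, so the image of $U$ then misses a small ball around $y$. Follow this map by a radial diffeomorphism centered at $y$, supported in a ball inside $O_y\cap U$, that expands the small ball over $\overline{B(y,b)}$.

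Let $\Psi$ be the composition of these maps over all $y\in P$. It preserves each $O_y$ and is the identity elsewhere. Also, $U'=\Psi(U)\subset U_\ell$, so $g_{U'}\leq v$, and $\partial U'\subset\partial U\cup\bigcup_yO_y\subset O$. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:space}]
Let $U_0=B(0,1)$. Apply Lemma~\ref{lm:cage} repeatedly, with $\varepsilon=1/(n+1)$ and $\eta=\eta_n$ at step $n\geq1$. This gives diffeomorphisms $\Psi_n$, domains $U_n=\Psi_n(U_{n-1})$, and covers $\mathcal B_n$ of $\partial U_n$. Put $F_n:=\Psi_n\circ\dots\circ\Psi_1$. We choose the $\eta_n$ inductively so that $\sum_n\eta_n<1/4$ and, for every $n$, the tail $\sum_{j>n}\eta_j$ is smaller than both of the positive numbers
\[\frac13\inf_{|x-y|\geq1/n}|F_n(x)-F_n(y)|\qquad\text{and}\qquad\dist\Big(\partial U_n,\ \R^N\setminus\bigcup\mathcal B_n\Big).\]
The maps $F_n$ converge uniformly to a continuous map $F$, which is the identity on $B(0,1/2)$ and outside $B(0,2)$. The first condition on the tails makes $F$ injective. By invariance of domain and properness, $F$ is a homeomorphism of $\R^N$.

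Let $\Omega:=F(U_0)$. The second condition ensures that every $\mathcal B_n$ covers $\bd$. Since the $U_n$ decrease, the open set $\Omega$ lies in $\overline{U_n}$, hence in $U_n$. Therefore $g_\Omega\leq g_{U_n}\leq g_{U_0}$.

The construction does not involve $k$. Fix $0<k<1/2$ and $s>0$, and let $n$ be so large that $\varepsilon=1/(n+1)\leq\min\{q,2s\}$. By \eqref{eq:cage}, the balls of $\mathcal B_n$ satisfy
\[\sum_ir_i^{2s-2}\mu(B(z_i,2r_i))\leq C\sum_ir_i^{N-2+2s}\sup_{B(z_i,2r_i)}g_\Omega^{\,q}\leq C\sum_ir_i^{N-2+\varepsilon}\sup_{B(z_i,2r_i)}g_{U_n}^{\,\varepsilon}\leq\frac C{n+1},\]
with $C$ independent of $n$. Lemma~\ref{lm:upper}(a) gives $\dim(X^{-1}(\bd))\leq s$ almost surely, and $s>0$ was arbitrary. By Theorem~\ref{th:threshold}, the set $X^{-1}(\bd)$ is almost surely unbounded.
\end{proof}

\end{document}
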